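Claude

*Autonomous unpublished manuscript*

*Research article*

# A short proof for streaming non-submodular maximization subject to a cardinality constraint

**Abstract:** Sieve algorithms select $k$ elements from a data stream by running many thresholds in parallel. For a normalized monotone set function with diminishing-return ratio $\gamma\in(0,1]$, Li, Cai, Tan, Wang and Zhou gave such an algorithm with approximation ratio $\min\{(1-\varepsilon)\gamma/2^\gamma,\,1-1/2^\gamma\}$. We give a simpler proof of this ratio. We choose the threshold from the gap between the optimum and the output. A single element then shows both that the algorithm uses this threshold and that its candidate set is full. The same argument gives their ratio $\min\{(1-3\varepsilon)\gamma/2^\gamma,\,1-1/2^\gamma\}$ for the batch algorithm, once the rounding of the batch sizes is corrected. An example shows that a correction is necessary.

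**Keywords:** non-submodular maximization; streaming algorithm; cardinality constraint; diminishing-return ratio

**Mathematics Subject Classification:** 90C27, 68W27

## 1. Introduction

When a data set is too large to store, a summary must be chosen while the data pass by. The quality of a summary is often modeled by a submodular function, but some natural objectives, such as those of experimental design, have diminishing returns only up to a factor. This leads to the problem

$$\max_{S\subseteq E} f(S)\quad\text{s.t.}\quad |S|\le k, \tag{1.1}$$

where the finite set $E$ arrives as a stream, $k$ is a positive integer, and $f$ is normalized and monotone with diminishing-return ratio $\gamma$. We write $\mathrm{OPT}$ for the optimal value.

### 1.1. Related work

For submodular functions, Badanidiyuru et al. [1] obtained the ratio $1/2-\varepsilon$ with SIEVE-STREAMING. Kazemi et al. [2] reduced its memory by discarding low thresholds, and also gave a batch version. Wang et al. [3] analyzed sieve algorithms through the diminishing-return ratio. Li et al. [4] extended both algorithms of [2] to Problem (1.1).

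The proofs in [1, 2, 4] share one plan. They bound $\mathrm{OPT}$ on both sides by singleton values, to show that a threshold near a fixed multiple of $\mathrm{OPT}/k$ is tried. They then estimate its candidate set in two different ways, according to whether it is full. One must also check, as in [1], that nothing useful arrived before this threshold was opened. Concise versions of the two estimates, for a given guess of $\mathrm{OPT}$, appear in [5, 6].

Our proof draws on several known ideas. Finding one element of large gain by averaging is the basic step of the greedy analysis of Nemhauser et al. [7]. The observation that an element of large gain opens its own threshold is from [1]. Thresholds proportional to a remaining gap occur inside the algorithms of [1] and of Huang and Kakimura [8], whereas we use the final gap, and only in the analysis. Charging the last batch of a round to the earlier elements is from [2].

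### 1.2. Our results and organization

We prove the main theorem of [4], its Theorem 1, with the same ratio and the same range of parameters. The proof needs no auxiliary lemma, no upper bound on $\mathrm{OPT}$ by singleton values, and no separate treatment of early arrivals. The one candidate set it examines is always full. It also yields a slightly better ratio.

The argument carries over to the batch algorithm. Theorem 2 of [4] is false for the batch sizes printed there. We prove its ratio for corrected sizes, and prove the ratio with $1-4\varepsilon$ in place of $1-3\varepsilon$ for the printed ones. Like those two theorems, our results concern feasibility and approximation ratios only.

Section 2 fixes definitions and conventions. Section 3 contains the algorithms and proofs. Section 4 gives two examples that justify our corrections and are not used in the proofs. Section 5 concludes.

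## 2. Preliminaries

### 2.1. Definitions

A function $f:2^E\to\mathbb R_+$ is normalized if $f(\emptyset)=0$, and monotone if $f(X)\le f(Y)$ whenever $X\subseteq Y$. The gain of $e$ on $X$ is $f(e\mid X)=f(X\cup\{e\})-f(X)$. A set is *full* if it has $k$ elements.

**Definition 1.** [3, 4] The diminishing-return ratio of $f$ is the greatest $\gamma\in(0,1]$ such that

$$f(e\mid X)\ge\gamma f(e\mid Y)\qquad\text{whenever } X\subseteq Y\subseteq E\setminus\{e\}. \tag{2.1}$$

The proofs use (2.1), but not the maximality of $\gamma$.

### 2.2. Conventions for the algorithms

We state the algorithms of [4] with three conventions, on which the proofs in [4] also rely.

1. Thresholds range over all integer powers of $1+\varepsilon$. With positive powers only, a function with small values would get no threshold.
2. A candidate set is discarded when its threshold falls below the maintained range. Algorithm 2 of [4] does this, but Line 5 of its Algorithm 1 has $\tau_{\min}$ in place of $\tau_{\min}/(1+\varepsilon)$. Example 1 shows that this line cannot be taken literally.
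3. The batch algorithm processes whatever remains in its buffer when the stream ends.

## 3. Main results

Algorithm 1 is NON-SUBMODULAR-SIEVE-STREAMING$^{++}$ from [4].

---

**Algorithm 1**

**Input:** $f$, $\gamma$, stream $E$, $k$, $\varepsilon$.

Start with $\Delta=LB=0$. For each arriving element $e$:

1. Set $\Delta\leftarrow\max\{\Delta,f(\{e\})\}$.
2. Set $\tau_{\min}\leftarrow\max\{LB,\Delta\}/(2^\gamma k)$. Let $T_\varepsilon$ be the set of integer powers of $1+\varepsilon$ in $[\tau_{\min}/(1+\varepsilon),\ \Delta/\gamma]$.
3. Discard each $S_\tau$ with $\tau<\tau_{\min}/(1+\varepsilon)$. Create $S_\tau=\emptyset$ for each $\tau\in T_\varepsilon$ that has no stored set.
4. For each $\tau\in T_\varepsilon$ with $|S_\tau|<k$ and $f(e\mid S_\tau)\ge\gamma\tau$, add $e$ to $S_\tau$ and set $LB\leftarrow\max\{LB,f(S_\tau)\}$.

**Output:** a stored set of greatest value, or $\emptyset$ if there is none.

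---

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, the output $S$ of Algorithm 1 has $|S|\le k$ and*

$$f(S)\ge\min\left\{\frac{(1-\varepsilon)\gamma}{2^\gamma},\ 1-\frac1{2^\gamma}\right\}\mathrm{OPT}.$$

*Proof.* Step 4 keeps every set feasible. Let $G=\mathrm{OPT}-f(S)$. We may assume $G>\mathrm{OPT}/2^\gamma$, since otherwise the claim already holds. Take the integer power $\tau$ of $1+\varepsilon$ with

$$k\tau<G\le(1+\varepsilon)k\tau .$$

As $LB$ and $\Delta$ are values of feasible sets, we always have $\tau_{\min}\le\mathrm{OPT}/(2^\gamma k)<(1+\varepsilon)\tau$. Thus $\tau$ never falls below the maintained range. Let $A$ be the final set $S_\tau$, or $\emptyset$ if it is never created.

Add the elements of an optimal solution to $A$ one at a time. In at most $k$ steps the value rises by at least $\mathrm{OPT}-f(A)\ge G>k\tau$, so some $e\notin A$ gains more than $\tau$ on a superset of $A$. By (2.1),

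$$f(e\mid X)>\gamma\tau\qquad\text{for every } X\subseteq A. \tag{3.1}$$

Consider the arrival of $e$. Taking $X=\emptyset$ gives $\Delta>\gamma\tau$, so $\tau\in T_\varepsilon$. Taking $X=S_\tau$ shows that $e$ passes the gain test in Step 4. Yet $e\notin A$, so $S_\tau$ was full. Each of its $k$ elements gained at least $\gamma\tau$ when added, and therefore

$$f(S)\ge f(A)\ge\gamma k\tau\ge\frac{\gamma G}{1+\varepsilon}\ge\frac{(1-\varepsilon)\gamma}{2^\gamma}\,\mathrm{OPT}. \tag{3.2}$$

$\square$

**Remark 1.** Substituting $G=\mathrm{OPT}-f(S)$ into $f(S)\ge\gamma G/(1+\varepsilon)$ gives the ratio

$$\min\left\{\frac{\gamma}{1+\gamma+\varepsilon},\ 1-\frac1{2^\gamma}\right\}.$$

This is at least the ratio of Theorem 1, because its first term is the weighted mean of $\gamma/((1+\varepsilon)2^\gamma)$ and $1-1/2^\gamma$ with weights $1+\varepsilon$ and $\gamma$. At $\gamma=1$ it improves $(1-\varepsilon)/2$ to $1/(2+\varepsilon)$.

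We turn to NON-SUBMODULAR-BATCH-SIEVE-STREAMING$^{++}$ and its sampling subroutine [4].

---

**Algorithm 2**

**Input:** $f$, $\gamma$, stream $E$, $k$, $\varepsilon$, and a buffer size.

Start with $\Delta=LB=0$ and collect arriving elements in a buffer $\mathcal B$. Whenever $\mathcal B$ reaches the given size, or the stream ends with $\mathcal B\ne\emptyset$:

1. Set $\Delta\leftarrow\max\{\Delta,\max_{e\in\mathcal B}f(\{e\})\}$ and perform Steps 2 and 3 of Algorithm 1.
2. For each $\tau\in T_\varepsilon$ with $|S_\tau|<k$, extend $S_\tau$ by Algorithm 3.
3. Set $LB$ to the greatest value of a stored set (zero if there is none), and empty $\mathcal B$.

**Output:** as in Algorithm 1.

---

**Algorithm 3**

Set $C\leftarrow\mathcal B$ and $k'\leftarrow k-|S_\tau|$. While $C\ne\emptyset$ and $|S_\tau|<k$, perform the following *round*. A round ends at once if $S_\tau$ becomes full or $C\setminus S_\tau$ is empty at a draw.

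1. Set $C\leftarrow\{x\in C: f(x\mid S_\tau)\ge\gamma\tau\}$.
2. Repeat $\lceil1/\varepsilon\rceil$ times: draw a random $x\in C\setminus S_\tau$. Add it to $S_\tau$ if its gain exceeds $(1-\varepsilon)\gamma\tau$, and otherwise end the round.
3. For $i=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil,\dots,\lceil\log_{1+\varepsilon}k'\rceil-1$: add to $S_\tau$ a random batch $T\subseteq C\setminus S_\tau$ of size $\min\{t,|C\setminus S_\tau|,k-|S_\tau|\}$. End the round if this raised $f(S_\tau)$ by at most $(1-\varepsilon)\gamma\tau|T|$.

---

Algorithm 3 terminates, since each round either empties $C$ or accepts its first draw. To specify $t$, let $m$ be the number of elements already added in the current round. We consider two rules:

$$\text{(a)}\quad t=\lfloor\varepsilon m\rfloor,\qquad\qquad\text{(b)}\quad t=\lfloor\varepsilon(1+\varepsilon)^i\rfloor .$$

Rule (b) is printed in [4], but the proof there needs $|T|\le\varepsilon m$, which (b) can violate. Rule (a) enforces this inequality.

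**Theorem 2.** *Let $\varepsilon\in(0,1/3)$. Under rule (a), for every outcome of the random draws, the output $S$ of Algorithm 2 has $|S|\le k$ and*

$$f(S)\ge\min\left\{\frac{(1-3\varepsilon)\gamma}{2^\gamma},\ 1-\frac1{2^\gamma}\right\}\mathrm{OPT}. \tag{3.3}$$

*Under rule (b), the same holds with $1-4\varepsilon$ in place of $1-3\varepsilon$.*

*Proof.* Algorithm 3 keeps every set feasible. Again assume $G>\mathrm{OPT}/2^\gamma$, and take $\tau$, $A$ and $e$ as in the proof of Theorem 1. When the buffer containing $e$ is processed, (3.1) shows that $\tau\in T_\varepsilon$ and that $e$ cannot be filtered out of $C$. Hence $S_\tau$ is full after this buffer.

Suppose that every batch has $|T|\le\delta m$, where $0\le\delta\le1$. Within a round, every addition except possibly the last batch gains at least $(1-\varepsilon)\gamma\tau$ per element. That batch has nonnegative gain, and multiplies the round's number of elements by at most $1+\delta$. Summing over rounds,

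$$f(S)\ge f(A)\ge\frac{1-\varepsilon}{1+\delta}\,\gamma k\tau\ge\frac{(1-\varepsilon)\gamma G}{(1+\delta)(1+\varepsilon)}\ge\frac{(1-2\varepsilon-\delta)\gamma}{2^\gamma}\,\mathrm{OPT}.$$

Under rule (a) we take $\delta=\varepsilon$, which proves (3.3).

Under rule (b), the first index $i_0$ of Step 3 satisfies $1\le\varepsilon(1+\varepsilon)^{i_0}<2$. A batch smaller than $t$ ends its round, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. So when batch $i$ is drawn,

$$m\ge\frac1\varepsilon+\frac12\sum_{j=i_0}^{i-1}\varepsilon(1+\varepsilon)^j=\frac1\varepsilon+\frac{(1+\varepsilon)^i-(1+\varepsilon)^{i_0}}2\ge\frac{(1+\varepsilon)^i}2 .$$

Thus we may take $\delta=2\varepsilon$. $\square$

Table 1 compares these proofs with the closest earlier ones.

**Table 1.** Ingredients of the approximation proofs.

| Ingredient | [2], for $\gamma=1$ | [4] | This paper |
|---|---|---|---|
| Upper bound on $\mathrm{OPT}$ by singletons | $k\Delta$ | $k\Delta/\gamma$ | not needed |
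| Candidate sets estimated | full and non-full | full and non-full | full only |
| Optimal elements followed through the stream | up to $k$ | up to $k$ | one |
| Arrivals before the threshold opens | relies on [1] | not discussed | settled by (3.1) |
| Cases for a sampling round | three | three | one |

## 4. Numerical examples

Both examples can be multiplied by a large power of $1+\varepsilon$, so they do not depend on allowing nonpositive exponents in the thresholds.

**Example 1.** Suppose that Algorithm 1 discards every $S_\tau$ with $\tau<\tau_{\min}$. Take $\gamma=1/2$, $k=3$, $\varepsilon=0.9$ and the stream $a_1,a_2,a_3,z$. Let $f(X)$ be $0$, $0.9$, $2.7$ or $4.5$ when $X$ contains $0$, $1$, $2$ or $3$ of the $a_i$.

Since $\Delta/\gamma=1.8<1.9$, no threshold exceeds $1$. The set $S_1$ collects $a_1,a_2,a_3$. When $z$ arrives, $\tau_{\min}=4.5/(3\sqrt2)>1$, so every set is discarded and the output has value $0$.

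**Example 2.** We show that (3.3) can fail under rule (b), for every outcome of the draws. Let $\varepsilon=0.01$, and choose $\gamma\in(1/2,1)$ with $2^\gamma=1+0.97\gamma$, which is possible by continuity. Both terms of the minimum in (3.3) then equal $0.97\gamma/(1+0.97\gamma)$.

Rule (b) gives $t=1$ for $i=463,\dots,532$ and $t=2$ for $i=533$. If $k'\ge344$, an uninterrupted round therefore adds $170$ single elements and then a batch of size $2>170\varepsilon$.

Let $k=172(r+1)$ and use buffer size $172$. The stream consists, in order, of blocks $P_1,\dots,P_r,Q$ of $172$ elements each, an element $b$, $171$ elements that do not affect the objective, and a set $O$ of $k$ elements. Put $h(0)=w(0)=0$ and, for $j\ge1$,

$$h(j)=1+0.9901\,(\min\{j,170\}-1),\qquad w(j)=1.009\left(1+\frac{j-1}{\gamma}\right).$$

Let $L=r\,h(172)+172\le k$, and define $f=\gamma g$ by

$$g(X)=\sum_{i=1}^r h(|X\cap P_i|)+|X\cap Q|+L\min\left\{1,\ |X\cap\{b\}|+\frac{|X\cap O|}{k}\right\}+w(|X\cap O|).$$

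The first three terms are monotone and submodular, and the last is monotone and satisfies (2.1). Equality holds in (2.1) for $e=o$, $X=\{b\}$ and $Y=\{b,o'\}$, where $o,o'\in O$ are distinct. Hence $f$ has diminishing-return ratio exactly $\gamma$.

In terms of $g$, the filter reads $g(x\mid S_\tau)\ge\tau$. The run has three stages.

1. Before $b$ arrives, all thresholds are at most $1$. Each stored set takes all of each $P_i$: the first $170$ draws each gain more than $0.99\tau$, and the last two elements form one batch. It then takes all of $Q$ and is full, with $g$-value $L$.
2. The element $b$ opens the thresholds in $(1,L]$, and each of them takes $b$.
3. Each $o\in O$ has $g(o\mid\{b\})=1.009<1.01$, so these thresholds reject it. It opens no new threshold, since $g(\{o\})\le L$.

Throughout the run $\tau_{\min}<1$, so $S_1$ is retained and is a best stored set. Thus $LB$ never decreases, and no low threshold is opened afresh. It follows that $g(S)=L$, while $g(O)=L+w(k)$. As $r\to\infty$,

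$$\frac{f(S)}{\mathrm{OPT}}\le\frac{L}{L+w(k)}\longrightarrow\frac{\beta\gamma}{1+\beta\gamma},\qquad\beta=\frac{h(172)}{172\cdot1.009}=\frac{168.3269}{173.548}<0.97 .$$

So (3.3) fails under rule (b) for all large $r$.

## 5. Conclusions

We reproved the main guarantee of [4] by choosing the threshold from the final gap and following one element through the stream. Inequality (3.1) shows at once that the threshold is open in time and that its candidate set is full. The same inequality handles the batch algorithm, where it gives the factor $1-3\varepsilon$ for corrected batch sizes and $1-4\varepsilon$ for the printed ones. We have not determined the best factor for the printed sizes.
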